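\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\cF{\mathcal F}
\def\bx{\mathbf x}
\def\bff{\mathbf f}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\eps{\varepsilon}
\def\tI{\widehat\theta_I}
\def\tF{\widehat\theta_F}
\def\tcf{\widehat\theta_{\mathrm{cf}}}
\def\tor{\widehat\theta_{\mathrm{or}}}

\title{\Large\textbf{The Capacity of a Completed Data File:\\ Sharp Limits for Debiased Imputation in Surveys}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
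\maketitle

\begin{abstract}
\noindent A statistical office imputes missing values once, and its users compute many estimates from the completed file. Debiased machine learning supplies a valid estimator for each target separately. We determine how many of these estimators one file of $n$ records can deliver. For any $J=o(n)$ bounded analyses, we construct a single imputation that satisfies the edit rules and, under product-rate conditions, reproduces all $J$ cross-fitted augmented inverse-probability-weighted (AIPW) estimates up to $o_\P(n^{-1/2})$. It requires $\mathcal O(\log n)$ linear programs. The threshold is sharp, and neither fractional nor multiple imputation moves it. We prove an information inequality showing that unbiased imputation for $J$ orthogonal domain contrasts multiplies the nonresponse variance by at least $J/n$. When $J/n\to\infty$, there are problems in which no imputation method is uniformly root-$n$ consistent, even with known response probabilities. If the outcome and propensity learners have errors $\eps_m$ and $\eps_p$, the minimax root mean squared error of an imputed estimate has the exact order
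$$
n^{-1/2}+\eps_m\eps_p+\min\Big\{\eps_m,\sqrt{\log(1+J/n)/n}\Big\}.
$$
For a given sample and family of domains, the minimax bias is, up to logarithmic factors, the hereditary discrepancy of the family divided by $n$.
\end{abstract}

\section{Introduction}

Item nonresponse is usually treated by the producer of a survey, while most analyses are run by others. The producer keeps the reported values, fills in the missing ones, and releases one column per variable together with the survey weights. Users then compute whichever tables, domain means or distribution functions they need. The arrangement presumes that one completed file can serve many purposes. This paper asks how many.

For a single mean, \cite{DH} give a complete treatment; see also \cite{DHreview}. They show that imputing machine-learning predictions leaves a first-order bias. They remove it with a cross-fitted AIPW estimator \citep{RRZ,DML}, which is efficient when the product of two prediction errors is $o(n^{-1/2})$. They then shift the imputed values so that the file returns this estimate, for the population or for a set of disjoint domains. The shifted values may be impossible values of the variable, and other estimates from the file remain uncorrected. Their final section poses the problem of a cross-fitted imputation that is valid for many targets, when the producer does not know which of them will be used.

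One might expect the product-rate condition to be all that is needed, since the same two learners give a valid AIPW estimate in every domain. There is a second constraint. The AIPW correction is a sum over respondents, but an imputer may write only on the records of nonrespondents. The correction must therefore be transferred from one set of records to another, and the same transfer has to work for every analysis. We show that this is possible for any $o(n)$ analyses and, in general, for no more.

Earlier constructions treat a short list of targets or rely on a model. Calibrated and balanced imputation enforce selected totals while keeping plausible values \citep{CRS,Beaumont,FMT,CDH}, and \cite{BCH} obtain double robustness for a distribution function. With $J$ constraints, the standard rounding bound for the cube method \citep{DT} is $\mathcal O(J/n)$. This covers $J=o(\sqrt n)$, provided that the constraints have an admissible fractional solution. \cite{HD} show that least-squares imputation on a well-conditioned sieve is implicitly doubly robust and efficient for one target. Estimators that can be plugged into many functionals are studied by \cite{BR} and, through multicalibration, by \cite{Kim}. There the released object is a function, which is not confined to $n$ records.

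On the negative side, inference can fail when the imputer's and the user's models disagree \citep{Fay,Meng}, and the usual advice is to enlarge the imputation model \citep{Rubin}. Our lower bounds apply to every method, so they mark the point at which that advice stops working. The closest analogues come from differential privacy. \cite{Abowd} show that requiring microdata as output has a statistical cost, caused by nonnegativity, and \cite{NTZ} relate the error of private query release to hereditary discrepancy. The cost found here involves no privacy constraint and persists when the imputed values are unrestricted.

We establish four results. The first is an information inequality for imputed estimators, in which the usual $\chi^2$ divergence is deflated by the factor $n/J$. The second is a single imputation that reproduces the AIPW estimates for an arbitrary family of analyses, with a finite-sample bound that needs no condition on their overlap or collinearity. The third, which is the main theorem, is the exact minimax rate as a function of $n$, $J$ and the two nuisance errors. The fourth identifies the minimax bias for each particular family of domains. As an illustration, fix $h$ and consider all $h$-way tables formed from $d$ binary covariates. One file is efficient for every cell if $d^h=o(n)$. If $d^h/n\to\infty$, no method has root mean squared error $\mathcal O(n^{-1/2})$ uniformly over cells and outcome models, whatever the number of imputations.

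Section~\ref{sec:setup} describes the setting. Section~\ref{sec:limits} presents the information inequality, and Section~\ref{sec:file} the construction. Section~\ref{sec:minimax} combines them into minimax results, and Section~\ref{sec:final} discusses their scope. Proofs are collected in the appendices.

\section{Theoretical setup}\label{sec:setup}

\subsection{Population, analyses and completed files}

A sample $S$ of size $n$ is drawn from a population $U$ of size $N$. Unit $k$ has a design weight $w_k$, observed covariates $\bx_k$, a survey value $y_k$ and a response indicator $r_k$. The respondents form $S_r$ and the nonrespondents $S_m$. We write $\omega_k=nw_k/N$.

The value $y_k$ belongs to a known set $\mathcal Y_k$, consisting of the values that pass the edit rules for record $k$. It may be numerical, categorical or a vector. Since survey values are recorded with finite precision, we take $\mathcal Y_k$ to be finite. None of our error bounds depends on its size.

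An \emph{analysis} is a real function $f(\bx,y)$, with target $N^{-1}\sum_{k\in U}f(\bx_k,y_k)$. For a domain $D$ defined by the covariates, $f=\mathbf 1_D(\bx)y$ gives a domain total divided by $N$, and $f=\mathbf 1_D(\bx)\mathbf 1_{\{y\le t\}}$ gives the numerator of a domain distribution function. Let $\cF$ be a family of $J$ analyses that users might request. The full-response and imputed estimators are
$$
\tF(f)=\frac1n\sum_{k\in S}\omega_kf(\bx_k,y_k),\qquad
\tI(f)=\frac1n\sum_{k\in S_r}\omega_kf(\bx_k,y_k)+\frac1n\sum_{k\in S_m}\omega_kf(\bx_k,y_k^*),
$$
where $y_k^*$ is the imputed value. The sampling error of $\tF$ does not depend on the imputation, so we study the nonresponse error
$$
\Delta(f)=\tI(f)-\tF(f).
$$

Our construction produces one value $y_k^*\in\mathcal Y_k$ per nonrespondent. Our lower bounds concern linear analyses $f=g(\bx)y$ and allow much more. There, an \emph{imputation method} is any rule, possibly randomized, that computes integrable real numbers $y_k^*$, $k\in S_m$, from the observed data. This includes fractional and multiple imputation: their point estimates of linear analyses are obtained by taking $y_k^*$ to be the weighted average of the values imputed to record $k$.

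\subsection{Probabilistic assumptions}

Except in Section~\ref{sec:limits}, we condition on the covariates and the sample. Fix $0<\delta\le1/4$.

\begin{enumerate}[label=(\textbf{A\arabic*}),leftmargin=3.2em]
\item\label{A1} The $2n$ variables $y_k,r_k$, $k\in S$, are independent. The law of $y_k$ is $q_k$, and $\P(r_k=1)=p_k\ge\delta$.
\item\label{A2} The weights satisfy $\delta\le\omega_k\le1/\delta$.
\end{enumerate}

Both hold in the framework of \cite{DH}. The first follows from their missing-at-random and positivity assumptions by their Lemma~E.1, and the second from their conditions (D1)--(D2). We need no condition on joint inclusion probabilities. In limit statements $n\to\infty$, and all objects other than the stated constants may change with $n$.

\subsection{Cross-fitted AIPW estimators}

Let $m_k(f)=\E f(\bx_k,y_k)$. The sample is split into $L$ folds independently of the outcomes and responses, and we condition on the split. Predictions $\widehat m_k(f)$ and $\widehat p_k\in[\delta,1]$ are computed without the outcomes and responses in the fold of $k$. The cross-fitted AIPW estimator is
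$$
\tcf(f)=\frac1n\sum_{k\in S}\omega_k\Big[\widehat m_k(f)+\frac{r_k}{\widehat p_k}\{f(\bx_k,y_k)-\widehat m_k(f)\}\Big].
$$
The oracle estimator $\tor(f)$ uses $m_k(f)$ and $p_k$ instead. The prediction errors are
$$
\widehat\eps_m^{\,2}=\max_{f\in\cF}\frac1n\sum_{k\in S}\{\widehat m_k(f)-m_k(f)\}^2,\qquad
\widehat\eps_p^{\,2}=\frac1n\sum_{k\in S}(\widehat p_k-p_k)^2 .
$$
For linear analyses with $|g|\le1$, one regression of $y$ on $\bx$ supplies all the predictions, and $\widehat\eps_m$ is at most its root mean squared error.

\section{A limit shared by all imputation methods}\label{sec:limits}

The obstruction already appears in a very favorable setting, which we use throughout this section. The design is simple random sampling, the units are i.i.d., and $y$ is binary. Each unit responds with a known probability $p\in(0,1)$, independently of $(\bx,y)$. Expectations here also average over the covariates.

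Let $g_1,\dots,g_J$ take values in $\{-1,1\}$, with $\E[g_i(\bx)g_j(\bx)]=0$ for $i\ne j$. Each $g_j$ contrasts a domain with its complement. Write $\Delta_j$ for the nonresponse error of the analysis $g_j(\bx)y$. For $0<\eps\le1/4$, consider the outcome models
$$
\P_0(y=1\mid\bx)=\tfrac12,\qquad \P_j(y=1\mid\bx)=\tfrac12+\eps g_j(\bx),\quad j=1,\dots,J.
$$
With the constant prediction $1/2$, the nonresponse error of the AIPW estimator has mean zero and variance
$$
V_0=\frac{1-p}{4pn},
$$
for every contrast and every outcome model. Imputing the prediction $1/2$ instead gives $\E_j\Delta_j=-b$, where $b=(1-p)\eps$. The next theorem bounds how much of this bias any method can remove, even one that knows the $J+1$ candidate models.

\begin{theorem}[Information inequality]\label{thm:info}
Let $\rho^2=(n/J)\{\exp(4np\eps^2)-1\}$, and consider any imputation method.
\begin{enumerate}[label=(\roman*)]
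\item With $R_0^2=J^{-1}\sum_j\E_0\Delta_j^2$,
$$
\frac1J\sum_{j=1}^J\big|\E_j\Delta_j-\E_0\Delta_j+b\big|\le\sqrt{1-p}\;\rho\,R_0 .
$$
\item If $g_1(\bx),\dots,g_J(\bx)$ are independent uniform signs, then, for an absolute constant $C$,
$$
\frac1J\sum_{j=1}^J\big\{\P_0(|\Delta_j|\ge b/4)+\P_j(|\Delta_j|\ge b/4)\big\}\ge1-C\rho-\frac8{nb^2}.
$$
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:info}.\end{proof}

Part (i) is a constrained risk inequality in the style of \cite{BL}. The new element is the factor $n/J$. It arises because the imputer can move the vector of $J$ estimates only within a subspace of dimension at most $n$, which is independent of the respondents' data. A similar dimension count underlies lower bounds for linear approximation \citep{Barron}.

\begin{corollary}\label{cor:info}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $4np\eps^2\le\log(1+J/n)$, every method satisfies
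$\max_j\max\{\E_0\Delta_j^2,\E_j\Delta_j^2\}\ge b^2/9$.
\item Let $n\ge2$. Among methods that are unbiased for all $J$ contrasts under all outcome models,
$$
\frac Jn\le\inf\frac{R_0^2}{V_0}\le1+\frac J{n-1}.
$$
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:corinfo}.\end{proof}

Suppose that $J/n\to\infty$ with $p$ fixed, and take $\eps^2=\min\{1/16,\log(J/n)/(8np)\}$. Then $\rho\to0$ and $\sqrt n\,b\to\infty$. By Theorem~\ref{thm:info}(i), a method with $R_0=\mathcal O(n^{-1/2})$ has
$$
\frac1J\sum_{j=1}^J\Big|\frac{\E_j\Delta_j}{-b}-1\Big|\longrightarrow0 .
$$
Thus it keeps, asymptotically, all the bias of uncorrected imputation. For independent contrasts, Theorem~\ref{thm:info}(ii) also rules out uniform root-$n$ consistency in probability. These failures occur although $\widehat\eps_p=0$, so that the product-rate condition holds trivially.

\begin{remark}\label{rem:tables}
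Let $\bx$ consist of $d$ independent uniform signs, and let the $g_j$ be the $\binom dh$ products of $h$ distinct coordinates. Each is a signed sum of the $2^h$ cell indicators of an $h$-way table. If $h$ is fixed and $d^h/n\to\infty$, Corollary~\ref{cor:info}(i) shows that the worst root mean squared error of a cell is not $\mathcal O(n^{-1/2})$. The effect is visible at ordinary sizes. With $100$ covariates there are $161{,}700$ three-factor contrasts. With $10{,}000$ records, an unbiased imputation has, on average over these contrasts, at least $16$ times the nonresponse variance of the AIPW estimator.
\end{remark}

\section{A single imputation for many analyses}\label{sec:file}

We return to the general setting of Section~\ref{sec:setup}. Estimators are now viewed as vectors in $\R^J$, and $\|\cdot\|$ is the maximum norm. Write $\bff_k(y)=(f(\bx_k,y))_{f\in\cF}$.

\subsection{Construction}

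A fractional imputation $\lambda$ assigns a probability vector $\lambda_k$ on $\mathcal Y_k$ to each nonrespondent. Its calibration error is
$$
G(\lambda)=\Big\|\frac1n\sum_{k\in S_r}\omega_k\bff_k(y_k)+\frac1n\sum_{k\in S_m}\omega_k\sum_{y\in\mathcal Y_k}\lambda_k(y)\bff_k(y)-\tcf\Big\|.
$$
Call a record \emph{undecided} if $\lambda_k$ is not a point mass. The procedure is as follows.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=5em]
\item Minimize $G(\lambda)$ over all fractional imputations.
\item For each undecided record, draw two values from $\lambda_k$, all draws being independent. From the second pass on, repeat the whole draw until the two values coincide for at least half of the undecided records.
\item Minimize $G$ again, with each undecided $\lambda_k$ restricted to its two drawn values and the other records held fixed. If any record is still undecided, return to Step 2.
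\end{enumerate}

Ties are broken by any fixed rule. At the end, each $\lambda_k$ is a point mass at some $y_k^*\in\mathcal Y_k$, and this value is imputed. Every pass after the first at least halves the number of undecided records. The procedure therefore solves at most $3+\log_2n$ linear programs, of size polynomial in $J$ and $\sum_k|\mathcal Y_k|$. Step 2 takes at most two attempts on average.

Exact calibration is generally impossible. For example, the intersection of some domains may contain respondents only. The main task is to show that the minimum in Step 1 is nevertheless small.

\subsection{The complexity of a family of analyses}

A \emph{move} of record $k$ is a vector $\bff_k(y)-\bff_k(y')$ with $y,y'\in\mathcal Y_k$. For $1\le s\le n$, define
$$
\beta_s=\max\ \min_{\sum|a_k|=1}\Big\|\sum_{k\in A}a_k\bv_k\Big\|,\qquad
D_s=\max\ \min_{\sigma_k=\pm1}\Big\|\sum_{k\in A}\sigma_k\bv_k\Big\|,
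$$
where both maxima are over sets $A\subset S$ of size $s$ and choices of one move $\bv_k$ for each $k\in A$. A small $\beta_s$ means that changes to any $s$ records can be made to cancel approximately. The sequence $\beta_s$ is nonincreasing. For a binary item and a family of domains, $D_n$ is the usual hereditary discrepancy \citep{LSV}. Set
$$
H_n=\max_{s\le n}s\beta_s,\qquad \Psi_n=\sum_{s=1}^n\beta_s\log^3(en/s).
$$

\begin{proposition}\label{prop:complexity}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item $s\beta_s\le D_s$ for all $s$, and $H_n\le D_n\le C\Psi_n\le CH_n\log^4(en)$.
\item If $|f|\le1$ for all $f\in\cF$, then
$$
\Psi_n\le\begin{cases}C\sqrt J\,\log^3(en/J),&J\le n,\\ C\sqrt{n\log(eJ/n)},&J\ge n.\end{cases}
$$
In particular, $\Psi_n=o(\sqrt n)$ whenever $J=o(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{pf:complexity}.\end{proof}

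\subsection{Reproduction of the AIPW estimates}

We give one bound for arbitrary learners and one under the following condition.

\begin{enumerate}[label=(\textbf{N}),leftmargin=3.2em]
\item\label{N} For a constant $\Lambda\ge1$ and every $k$, we have $1-\widehat p_k\le\Lambda(1-p_k)$. Moreover, there is a function $\ell_k$, not depending on the outcomes and responses in the fold of $k$, such that
$$
|\ell_k|\le\Lambda,\qquad\sum_yq_k(y)\ell_k(y)=1,\qquad\widehat m_k(f)=\sum_yq_k(y)\ell_k(y)f(\bx_k,y),\quad f\in\cF .
$$
\end{enumerate}

Condition \ref{N} does not require accurate learners, and the imputer need not know $\ell_k$. Its first part holds if $p_k\le1-1/\Lambda$. Its second part holds for any fitted distribution when all categories have probability at least $1/\Lambda$. It also holds for linear analyses when $y_k$ and its prediction $\widehat m_k$ are bounded and $\operatorname{Var}(y_k)$ is bounded away from zero. In that case, with $m_k=\E y_k$, take $\ell_k(y)=1+(\widehat m_k-m_k)(y-m_k)/\operatorname{Var}(y_k)$.

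\begin{theorem}\label{thm:file}
Assume \ref{A1}--\ref{A2}, and let $\tI$ be computed from the file produced by Steps 1--3.
\begin{enumerate}[label=(\roman*)]
\item For arbitrary learners, $\|\tI-\tcf\|\le\|\tcf-\tor\|+Z$.
\item Under \ref{N}, $\|\tI-\tcf\|\le\delta^{-2}\,\widehat\eps_m\widehat\eps_p+Z$.
\end{enumerate}
In each case $Z$ is a nonnegative random variable with $(\E Z^2)^{1/2}\le C\Psi_n/n$. The constant depends only on $\delta$ in (i), and only on $\delta$, $\Lambda$ and $L$ in (ii).
\end{theorem}
\begin{proof}See Appendix~\ref{pf:file}.\end{proof}

The proof uses the unobserved values as a device. If the correction could not be transferred, some linear combination of the analyses would separate it from all fractional files. In any such direction, the room left by the nonrespondents is at least what could be gained by exchanging their true values for independent copies. In expectation, this gain is a fixed fraction of the absolute size of the correction. A uniform relative-deviation bound then leaves a deficit of order $\Psi_n$ at most. The same bound controls each pass through Steps 2--3.

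\begin{corollary}[Oracle equivalence for $o(n)$ analyses]\label{cor:oracle}
Assume \ref{A1}--\ref{A2}, with $L$ fixed. Suppose that $J=o(n)$, that $|f|\le1$ and $|\widehat m_k(f)|\le1$ for all $f\in\cF$, and that $\widehat\eps_m\widehat\eps_p=o_\P(n^{-1/2})$. Suppose also that either
\begin{enumerate}[label=(\alph*)]
\item \ref{N} holds and $\widehat\eps_m+\widehat\eps_p=o_\P(1)$, or
\item $(\widehat\eps_m+\widehat\eps_p)\sqrt{\log(2J)}=o_\P(1)$.
\end{enumerate}
Then
$$
\max_{f\in\cF}|\tI(f)-\tcf(f)|=o_\P(n^{-1/2}),
$$
and $\tI(f_n)-\tor(f_n)=o_\P(n^{-1/2})$ for every nonrandom sequence $f_n\in\cF$. Under (b), we also have $\|\tI-\tor\|=o_\P(n^{-1/2})$.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:oracle}.\end{proof}

Case (b) holds whenever both learners converge at some polynomial rate, and it places no restriction on the laws $q_k$.

\begin{remark}
By Slutsky's theorem, a root-$n$ central limit theorem for $\tcf(f)$ carries over to $\tI(f)$. In particular, the intervals of \citet[Corollary~1]{DH} keep their coverage when they are centered at the estimate from the file. The variance estimator must still be computed from the AIPW pseudo-values.
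\end{remark}

\section{Minimax rates}\label{sec:minimax}

We now show that the two preceding sections match. Let $y$ be binary, with $m_k=\E y_k$, and let $\cF$ consist of linear analyses $g(\bx)y$ with $|g|\le1$. Up to a term that does not involve $y$, every analysis of a binary item is linear. No structure links $m_k$ or $p_k$ across records.

\subsection{The rate for a given number of analyses}

To treat the learners as black boxes, we regard their predictions as fixed numbers supplied to the imputer, as in \cite{BKW}. Let $\mathcal P(\eps_m,\eps_p)$ be the set of arrays $(m_k,p_k,\widehat m_k,\widehat p_k)_{k\in S}$ with entries in $[\delta,1-\delta]$ such that
$$
\frac1n\sum_{k\in S}(\widehat m_k-m_k)^2\le\eps_m^2,\qquad\frac1n\sum_{k\in S}(\widehat p_k-p_k)^2\le\eps_p^2 .
$$
Define
$$
\mathfrak R(n,J,\eps_m,\eps_p)=\sup\ \inf_{\text{methods}}\ \sup_{\mathcal P(\eps_m,\eps_p)}\ \max_{f\in\cF}\ \{\E\Delta(f)^2\}^{1/2},
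$$
where the outer supremum is over the covariates, the weights satisfying \ref{A2}, and the families of at most $J$ analyses. The maximum over $f$ is outside the expectation. Thus $\mathfrak R$ is the error faced by a user who computes just one estimate, and it contains no charge for simultaneous inference.

\begin{theorem}[Capacity of a completed file]\label{thm:minimax}
For all $n,J\ge1$ and $0\le\eps_m,\eps_p\le1/4$,
$$
\mathfrak R(n,J,\eps_m,\eps_p)\asymp\frac1{\sqrt n}+\eps_m\eps_p+\min\Bigg\{\eps_m,\sqrt{\frac{\log(1+J/n)}n}\Bigg\},
$$
with constants that depend only on $\delta$. The lower bound holds for all imputation methods. The upper bound is attained by a single imputation with values in $\{0,1\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{pf:minimax}.\end{proof}

The first two terms are the known rate for one target \citep{BKW,JS}. Separate AIPW estimators attain it for every $J$. The third term is the price of releasing a completed file. It does not affect the order when $J=\mathcal O(n)$. When $J/n\to\infty$, the root-$n$ rate survives only if $\eps_m=\mathcal O(n^{-1/2})$, in which case uncorrected imputation already has that rate. The attaining method is Steps 1--3, or ordinary random imputation when $\eps_m$ is the smaller term in the minimum.

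\subsection{The bias for a given family of domains}

A structured family may be much easier than its size suggests. To measure this, fix the sample and $\cF$, and suppose that the response probabilities are known to the imputer. AIPW estimators are then exactly unbiased. The best that a file can achieve is
$$
\mathfrak B(\cF)=\inf_{\text{methods}}\ \sup\ \max_{f\in\cF}|\E\Delta(f)|,
$$
where the supremum is over all $p_k\in[\delta,1]$ and $m_k\in[\delta,1-\delta]$.

\begin{theorem}\label{thm:bias}
Assume \ref{A1}--\ref{A2}. For every sample and every family $\cF$,
$$
\frac{\delta H_n}{8n}\le\mathfrak B(\cF)\le\frac{C\Psi_n}n,
$$
where $C$ depends only on $\delta$ and the upper bound is attained by Steps 1--3. Hence $\mathfrak B(\cF)$ equals $D_n/n$ up to a factor $\mathcal O\{\log^4(en)\}$ in either direction. Moreover:
\begin{enumerate}[label=(\roman*)]
\item The supremum of $\mathfrak B(\cF)$ over covariates and families of $J$ analyses is $o(n^{-1/2})$ if and only if $J=o(n)$.
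\item Consider a fixed, possibly infinite, family of domains whose largest discrepancy on $n$ points has order $n^\alpha$, with $0<\alpha\le1$. Then the supremum of $\mathfrak B(\cF)$ over covariates has order $n^{\alpha-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{pf:bias}.\end{proof}

In (ii), $\cF$ consists of the finitely many distinct domains induced on the sample. For half-spaces in $d\ge2$ covariates, $\alpha=1/2-1/(2d)$ \citep{Alexander,Matousek}, so the minimax bias has order $n^{-1/2-1/(2d)}$. As a second example, let $\cF$ consist of the cells of $T$ tables, each with any number of cells. Then $D_s\le2T$ \citep{BF}, and the remainder in Theorem~\ref{thm:file} is $\mathcal O\{T\log^4(en)/n\}$.

\section{Final remarks}\label{sec:final}

A completed file can carry any $o(n)$ debiased estimates, and one admissible value per nonrespondent is enough to do so. Further imputations may help to estimate variances, but they do not improve the minimax rate of the point estimates. A producer who must support many more than $n$ unrelated analyses has to change what is released, for example by adding item-specific weights or pseudo-values. The lower bounds do not apply to such releases, because they modify the contribution of the respondents.

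The results have some limits. The threshold is stated for bounded analyses of one item, or of one block of items that are missing together. The lower bounds are worst-case statements, and a correct low-dimensional imputation model avoids them. The choice between the two methods in Theorem~\ref{thm:minimax} uses the order of $\eps_m$, although no choice is needed when $J=\mathcal O(n)$. Theorem~\ref{thm:bias} leaves a logarithmic gap for general families, and we have not studied the numerical behavior of the procedure. A natural next question is whether, when many items are missing in different patterns, capacity is governed by the number of missing cells.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}
\bibitem[Abowd et al.(2021)]{Abowd} Abowd, J., Ashmead, R., Cumings-Menon, R., Garfinkel, S., Kifer, D., Leclerc, P., Sexton, W., Simpson, A., Task, C., and Zhuravlev, P. (2021). An uncertainty principle is a price of privacy-preserving microdata. arXiv:2110.13239.
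\bibitem[Alexander(1990)]{Alexander} Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. \emph{Combinatorica}, 10:115--136.
\bibitem[Alon et al.(2021)]{AHHM} Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. arXiv:2107.08444.
\bibitem[Balakrishnan et al.(2023)]{BKW} Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Barron(1993)]{Barron} Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945.
\bibitem[Beaumont(2005)]{Beaumont} Beaumont, J.-F. (2005). Calibrated imputation in surveys under a quasi-model-assisted approach. \emph{Journal of the Royal Statistical Society B}, 67:445--458.
\bibitem[Beck and Fiala(1981)]{BF} Beck, J. and Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3:1--8.
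\bibitem[Bickel and Ritov(2003)]{BR} Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31:1033--1053.
\bibitem[Boistard et al.(2016)]{BCH} Boistard, H., Chauvet, G., and Haziza, D. (2016). Doubly robust inference for the distribution function in the presence of missing survey data. \emph{Scandinavian Journal of Statistics}, 43:683--699.
\bibitem[Brown and Low(1996)]{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24:2524--2535.
\bibitem[Chauvet et al.(2011)]{CDH} Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. \emph{Biometrika}, 98:459--471.
\bibitem[Chen et al.(2000)]{CRS} Chen, J., Rao, J. N. K., and Sitter, R. R. (2000). Efficient random imputation for missing data in complex surveys. \emph{Statistica Sinica}, 10:1153--1169.
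\bibitem[Chernozhukov et al.(2018)]{DML} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.
\bibitem[Dagdoug and Haziza(2026a)]{DH} Dagdoug, M. and Haziza, D. (2026a). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.
\bibitem[Dagdoug and Haziza(2026b)]{DHreview} Dagdoug, M. and Haziza, D. (2026b). Machine learning methods for finite population parameter estimation in survey sampling. arXiv:2604.01160.
\bibitem[Deville and Till\'e(2004)]{DT} Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}, 91:893--912.
\bibitem[Favre et al.(2005)]{FMT} Favre, A.-C., Matei, A., and Till\'e, Y. (2005). Calibrated random imputation for qualitative data. \emph{Journal of Statistical Planning and Inference}, 128:411--425.
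\bibitem[Fay(1992)]{Fay} Fay, R. E. (1992). When are inferences from multiple imputation valid? \emph{Proceedings of the Survey Research Methods Section, American Statistical Association}, 227--232.
\bibitem[Han and Ding(2026)]{HD} Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\bibitem[Jin and Syrgkanis(2024)]{JS} Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\bibitem[Kim et al.(2022)]{Kim} Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proceedings of the National Academy of Sciences}, 119:e2108097119.
\bibitem[Liang et al.(2015)]{LRS} Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proceedings of the 28th Conference on Learning Theory}.
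\bibitem[Lov\'asz et al.(1986)]{LSV} Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160.
\bibitem[Matou\v sek(1995)]{Matousek} Matou\v sek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete and Computational Geometry}, 13:593--601.
\bibitem[Meng(1994)]{Meng} Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. \emph{Statistical Science}, 9:538--558.
\bibitem[Nikolov et al.(2013)]{NTZ} Nikolov, A., Talwar, K., and Zhang, L. (2013). The geometry of differential privacy: the sparse and approximate cases. \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}.
\bibitem[Robins et al.(1994)]{RRZ} Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.
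\bibitem[Rubin(1996)]{Rubin} Rubin, D. B. (1996). Multiple imputation after 18+ years. \emph{Journal of the American Statistical Association}, 91:473--489.
\bibitem[Spencer(1985)]{Spencer} Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289:679--706.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Notation}

We write $x_+=\max(x,0)$ and $\|Z\|_{L_2}=(\E Z^2)^{1/2}$. The Euclidean norm is $|\cdot|_2$. The constant $C$ may change from line to line. For $0\le a\le n$, let
$$
\psi_a=\sum_{s=1}^a\beta_s\log^2(ea/s).
$$
This sequence is nondecreasing, and $\psi_n\le\Psi_n$.

Let $\Gamma$ be the set of linear functionals on $(\R^J,\|\cdot\|)$ of norm at most one. It is compact, convex and symmetric. For $\mathbf t\in\R^J$ and nonempty finite sets $M_k\subset\R^J$, the minimax theorem gives
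\begin{equation}\label{eq:dual}
\min_{\mathbf z_k\in\operatorname{conv}M_k}\Big\|\mathbf t-\sum_k\mathbf z_k\Big\|
=\max_{\gamma\in\Gamma}\Big\{\gamma(\mathbf t)-\sum_k\max_{\mathbf z\in M_k}\gamma(\mathbf z)\Big\}.
\end{equation}

\section{Proofs for Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{thm:info}}\label{pf:info}

Here $\omega_k=1$, and the sampled units are i.i.d. Write $\Delta_j=a_j-c_j$, where
$$
a_j=\frac1n\sum_{k\in S_m}g_j(\bx_k)(y_k^*-\tfrac12),\qquad
c_j=\frac1n\sum_{k\in S_m}g_j(\bx_k)(y_k-\tfrac12).
$$
We count the imputer's randomization as part of the observed data, so $a_j$ is observed. Under $\P_0$, $c_j$ has mean zero given the observed data. Therefore
\begin{equation}\label{eq:pyth}
\E_0\Delta_j^2=\E_0a_j^2+\E_0c_j^2=\E_0a_j^2+\frac{1-p}{4n}.
\end{equation}
Also $\E_jc_j=b$. The likelihood ratio of $\P_j$ to $\P_0$ for the observed data is $1+\xi_j$, where
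$$
\xi_j=\prod_{k\in S_r}\{1+2\eps g_j(\bx_k)(2y_k-1)\}-1 .
$$
Let $\mathcal C$ be generated by the sample, the response indicators and the covariates of the nonrespondents. Orthogonality of the $g_j$ gives
\begin{equation}\label{eq:orth}
\E_0[\xi_j\mid\mathcal C]=0,\qquad
\E_0[\xi_i\xi_j\mid\mathcal C]=\{(1+4\eps^2)^{|S_r|}-1\}\mathbf 1_{\{i=j\}} .
\end{equation}

\paragraph{Proof of (i).}
We may assume that $R_0<\infty$. We have
$$
\E_j\Delta_j-\E_0\Delta_j+b=\E_ja_j-\E_0a_j=\E_0[\xi_ja_j].
$$
Let $s_j\in\{-1,1\}$ be the sign of this number, and put $\boldsymbol\zeta=(s_j\xi_j)_j$. The vector $\mathbf a=(a_j)_j$ lies in the span of the vectors $(g_j(\bx_k))_j$, $k\in S_m$. The orthogonal projection $\Pi$ onto this span is $\mathcal C$-measurable and has rank at most $|S_m|$. By \eqref{eq:orth},
$$
\E_0|\Pi\boldsymbol\zeta|_2^2\le\E\big[|S_m|\{(1+4\eps^2)^{|S_r|}-1\}\big]
=n(1-p)\{(1+4p\eps^2)^{n-1}-1\}\le(1-p)J\rho^2 .
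$$
By Cauchy--Schwarz and \eqref{eq:pyth},
$$
\sum_j|\E_0[\xi_ja_j]|=\E_0\langle\Pi\boldsymbol\zeta,\mathbf a\rangle\le\{(1-p)J\rho^2\}^{1/2}\{JR_0^2\}^{1/2}.
$$
Division by $J$ proves (i).

\paragraph{Proof of (ii).}
Under $\P_0$, the signs $g_j(\bx_k)(2y_k-1)$, $j\le J$, $k\in S_r$, are independent given $\mathcal C$. Hence the $\xi_j$ are conditionally independent and centered. The set $\{j:a_j\le b/2\}$ belongs to the $\mathcal C$-measurable class
$$
\mathcal T=\Big\{\Big\{j:\sum_{k\in S_m}u_kg_j(\bx_k)\le b/2\Big\}:u\in\R^{S_m}\Big\}.
$$
This class is induced by half-spaces, so its VC dimension is at most $n+1$. For independent centered variables and a class of that dimension,
$$
\E\max_{T\in\mathcal T}\Big|\sum_{j\in T}\xi_j\Big|\le C\sqrt n\,\Big(\sum_j\E\xi_j^2\Big)^{1/2}.
$$
This follows from symmetrization, Dudley's inequality, and the VC entropy bound for the probability measure proportional to $\xi_j^2$ \citep[Lemma~2.3.6, Corollary~2.2.8 and Theorem~2.6.7]{VW}. Apply it given $\mathcal C$ and use $\E_0\xi_j^2\le\exp(4np\eps^2)-1$. We obtain
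$$
\Big|\frac1J\sum_j\{\P_j(a_j\le b/2)-\P_0(a_j\le b/2)\}\Big|
=\frac1J\Big|\E_0\sum_j\xi_j\mathbf 1_{\{a_j\le b/2\}}\Big|\le C\rho .
$$
Thus the average over $j$ of $\P_0(a_j>b/2)+\P_j(a_j\le b/2)$ is at least $1-C\rho$. Under either law, $c_j$ has variance at most $1/(4n)$. It is therefore within $b/4$ of its mean, except with probability at most $4/(nb^2)$. When it is, $a_j>b/2$ under $\P_0$ and $a_j\le b/2$ under $\P_j$ each imply $|\Delta_j|\ge b/4$. \qed

\subsection{Proof of Corollary~\ref{cor:info}}\label{pf:corinfo}

In (i), $\rho\le1$. If all the mean squared errors in question are at most $R^2$, Theorem~\ref{thm:info}(i) gives $b-2R\le R$, as required.

For an unbiased method, Theorem~\ref{thm:info}(i) gives $b^2\le(1-p)\rho^2R_0^2$ for every $\eps$. Letting $\eps\to0$ yields $R_0^2\ge(1-p)J/(4pn^2)=V_0J/n$.

For the upper bound in (ii), put $K(\bx,\bx')=\sum_ig_i(\bx)g_i(\bx')$ and impute
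$$
y_k^*=\frac12+\frac1{(n-1)p}\sum_{l\in S_r}K(\bx_k,\bx_l)(y_l-\tfrac12).
$$
With $W_{kl}=(1-r_k)g_j(\bx_k)K(\bx_k,\bx_l)$,
$$
a_j=\frac1{n(n-1)p}\sum_{l\in S}r_l(y_l-\tfrac12)\sum_{k\ne l}W_{kl}.
$$
Given unit $l$, the $W_{kl}$, $k\ne l$, are independent, with mean $(1-p)g_j(\bx_l)$ and second moment $(1-p)J$. Hence $\E a_j=(1-p)\E[g_j(\bx)(y-\frac12)]=\E c_j$ under every outcome model. Under $\P_0$ the factors $y_l-\frac12$ are independent, centered and independent of everything else. It follows that
$$
\E_0a_j^2\le\frac1{4np}\Big\{\frac{(1-p)J}{n-1}+(1-p)^2\Big\}.
$$
By \eqref{eq:pyth}, $\E_0\Delta_j^2\le V_0\{1+J/(n-1)\}$. \qed

\section{Proofs for Section~\ref{sec:file}}

\subsection{Proof of Theorem~\ref{thm:file}}\label{pf:file}

Let $G_1$ be the minimum in Step 1. We bound $G_1$ first, and then the increase of $G$ during the later passes. Write $\mathbf m_k$ and $\widehat{\mathbf m}_k$ for the vectors with entries $m_k(f)$ and $\widehat m_k(f)$.

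\paragraph{The fractional solution under \ref{N}.}
The contribution of record $k$ to $n\tcf$ is
$$
\omega_k\big[\bff_k(y_k)+(r_k/\widehat p_k-1)\{\bff_k(y_k)-\widehat{\mathbf m}_k\}\big].
$$
By \eqref{eq:dual},
$$
nG_1=\max_{\gamma\in\Gamma}\sum_{k\in S}\omega_k\Big[\Big(\frac{r_k}{\widehat p_k}-1\Big)\gamma\{\bff_k(y_k)-\widehat{\mathbf m}_k\}
-(1-r_k)\max_{y\in\mathcal Y_k}\gamma\{\bff_k(y)-\bff_k(y_k)\}\Big].
$$
Draw $y_k'\sim q_k$ independently of each other and of everything else, and let $\E'$ average over these draws. Put $\mathbf d_k=\bff_k(y_k')-\bff_k(y_k)$. Condition \ref{N} gives $\bff_k(y_k)-\widehat{\mathbf m}_k=-\E'[\ell_k(y_k')\mathbf d_k]$. The inner maximum is at least $\gamma(\mathbf d_k)_+$, because both $y_k$ and $y_k'$ belong to $\mathcal Y_k$. Hence
\begin{equation}\label{eq:ghost}
nG_1\le\E'\max_{\gamma\in\Gamma}\sum_{k\in S}\{\gamma(\bu_k)-\gamma(\bv_k)_+\},
\end{equation}
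where
$$
\bu_k=-\omega_k(r_k/\widehat p_k-1)\ell_k(y_k')\mathbf d_k,\qquad\bv_k=\omega_k(1-r_k)\mathbf d_k .
$$
Each of these vectors is a move of record $k$ times a scalar of absolute value at most $\Lambda\delta^{-2}$.

Fix a fold $A_t$. Let $\E_t$ denote expectation given the outcomes and responses outside $A_t$ and any randomization used by the learners. Under this conditioning, $\widehat p_k$ and $\ell_k$ are fixed for $k\in A_t$, and the pairs $(\bu_k,\bv_k)$, $k\in A_t$, are independent. Moreover, $\mathbf d_k$ is symmetric and independent of $r_k$, and
$$
\E_t|r_k/\widehat p_k-1|=p_k(1-\widehat p_k)/\widehat p_k+1-p_k\le(1+\Lambda/\delta)(1-p_k).
$$
Since $\E_t\gamma(\bv_k)_+=\frac12\omega_k(1-p_k)\E|\gamma(\mathbf d_k)|$, we obtain
$$
\E_t|\gamma(\bu_k)|\le2\Lambda(1+\Lambda/\delta)\,\E_t\gamma(\bv_k)_+ .
$$
Let $\bar\bu_k=\E_t\bu_k=\omega_k(p_k/\widehat p_k-1)(\mathbf m_k-\widehat{\mathbf m}_k)$. Lemma~\ref{lem:absorb}, applied conditionally, shows that
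$$
Z_t=\max_{\gamma\in\Gamma}\sum_{k\in A_t}\{\gamma(\bu_k-\bar\bu_k)-\gamma(\bv_k)_+\}\ge0
$$
satisfies $\|Z_t\|_{L_2}\le C\psi_n$. By Cauchy--Schwarz, $\|\sum_k\bar\bu_k\|\le n\delta^{-2}\widehat\eps_m\widehat\eps_p$. Substitution in \eqref{eq:ghost} gives
\begin{equation}\label{eq:frac}
G_1\le\delta^{-2}\widehat\eps_m\widehat\eps_p+\frac1n\sum_{t=1}^L\E'Z_t .
\end{equation}
By Jensen's inequality, the last term has $L_2$ norm at most $C\psi_n/n$.

\paragraph{The fractional solution for arbitrary learners.}
The true nuisance values satisfy \ref{N} with $\Lambda=1$, and they need no splitting. By \eqref{eq:frac}, some fractional imputation is within $Z'$ of $\tor$, where $\|Z'\|_{L_2}\le C\psi_n/n$. The triangle inequality gives $G_1\le\|\tcf-\tor\|+Z'$.

\paragraph{The passes through Steps 2--3.}
Condition on all that precedes a pass. Let $\lambda$ be the current solution and $A$ the set of undecided records. Let $z_k,z_k'$ be the two draws for $k\in A$, ignoring the repetition rule for now. The pass increases $nG$ by at most the distance $Q$ from $\sum_{k\in A}\omega_k\sum_y\lambda_k(y)\bff_k(y)$ to the set $\sum_{k\in A}\omega_k\operatorname{conv}\{\bff_k(z_k),\bff_k(z_k')\}$.

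Take third independent draws $z_k''\sim\lambda_k$, with expectation $\E''$, and now put
$$
\bu_k=\omega_k\{\bff_k(z_k'')-\bff_k(z_k)\},\qquad\bv_k=\omega_k\{\bff_k(z_k')-\bff_k(z_k)\}.
$$
By \eqref{eq:dual},
$$
Q=\max_{\gamma\in\Gamma}\sum_{k\in A}\{\gamma(\E''\bu_k)-\gamma(\bv_k)_+\}\le\E''\max_{\gamma\in\Gamma}\sum_{k\in A}\{\gamma(\bu_k)-\gamma(\bv_k)_+\}.
$$
The vectors $\bu_k$ and $\bv_k$ have the same symmetric law. Lemma~\ref{lem:absorb} with $\kappa=2$ gives $\|Q\|_{L_2}\le C\psi_{|A|}$.

From the second pass on, each $\lambda_k$ has at most two support points, so $\P(z_k=z_k')\ge1/2$. By comparison with a symmetric binomial law, a draw is accepted with probability at least $1/2$. Conditioning on acceptance therefore multiplies $\|Q\|_{L_2}$ by at most $\sqrt2$.

The first pass has $|A|\le n$, and pass $i\ge2$ has $|A|\le n2^{2-i}$. By Minkowski's inequality, the sum of the distances $Q$ over all passes has $L_2$ norm at most $C$ times
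$$
\psi_n+\sum_{i\ge0}\psi_{\lfloor n2^{-i}\rfloor}\le\psi_n+\sum_{s=1}^n\beta_s\{1+\log_2(n/s)\}\log^2(en/s)\le3\Psi_n .
$$
The final value of $G$ is $\|\tI-\tcf\|$. Adding this bound to the two bounds on $G_1$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:complexity}}\label{pf:complexity}

\paragraph{Proof of (i).}
Taking $a_k=\sigma_k/s$ gives $s\beta_s\le D_s$. Zero is a move, so $D_s$ is nondecreasing and $H_n\le D_n$. The bound $\Psi_n\le H_n\log^4(en)$ follows from $\beta_s\le H_n/s$.

Now fix one move $\bv_k$ for each record, and let $\lambda_k$ be uniform on the two values that define it. Run Steps 2--3 on all $n$ records with unit weights, taking the initial fractional total as the target. The final total differs from the target by $\frac12\sum_k\sigma_k\bv_k$ for some signs $\sigma_k$. By the last part of Appendix~\ref{pf:file}, the norm of this difference has expectation at most $C\Psi_n$. Hence $D_n\le C\Psi_n$.

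\paragraph{Proof of (ii).}
For $s>J$, any $s$ moves are linearly dependent, so $\beta_s=0$. For $s\le J$ we use the theorem of \cite{Spencer}: any $s$ vectors in $[-1,1]^J$ have a signed sum of maximum norm at most $C\{s\log(eJ/s)\}^{1/2}$. Moves lie in $[-2,2]^J$, so
$$
\beta_s\le Cs^{-1/2}\log^{1/2}(eJ/s).
$$
Let $a=\min(J,n)$. For $s\le a\le a'$ we have $\log(ea'/s)\le\log(ea'/a)\log(ea/s)$. Therefore
$$
\Psi_n\le C\log^{1/2}(eJ/a)\log^3(en/a)\sum_{s\le a}s^{-1/2}\log^{7/2}(ea/s).
$$
The sum is at most $\sqrt a\int_0^1u^{-1/2}\log^{7/2}(e/u)\,du\le C\sqrt a$. This gives both bounds. The last assertion holds because $\sqrt u\log^3(e/u)\to0$ as $u\to0$. \qed

\subsection{Proof of Corollary~\ref{cor:oracle}}\label{pf:oracle}

The contribution of record $k$ to $n\{\tcf(f)-\tor(f)\}$ is
$$
\omega_k\Big(1-\frac{r_k}{\widehat p_k}\Big)\{\widehat m_k(f)-m_k(f)\}+\omega_kr_k\{f(\bx_k,y_k)-m_k(f)\}\Big(\frac1{\widehat p_k}-\frac1{p_k}\Big).
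$$
Its absolute value is at most $C\{|\widehat m_k(f)-m_k(f)|+|\widehat p_k-p_k|\}$, which is bounded by a constant. Within a fold, these terms are independent given the training data. Their conditional variances sum to at most $Cn(\widehat\eps_m+\widehat\eps_p)^2$, and the sum of their conditional means is at most $Cn\widehat\eps_m\widehat\eps_p$ in absolute value.

Let $\cF'\subset\cF$ have $J'$ elements, let $x>0$, and put $x'=x+\log(2J')$. Apply Bernstein's inequality conditionally in each fold, with a union bound over $\cF'$. With probability at least $1-Le^{-x}$,
\begin{equation}\label{eq:bern}
\max_{f\in\cF'}|\tcf(f)-\tor(f)|\le C\Big\{\widehat\eps_m\widehat\eps_p+(\widehat\eps_m+\widehat\eps_p)\sqrt{x'/n}+x'/n\Big\}.
\end{equation}
By Proposition~\ref{prop:complexity}(ii), the variable $Z$ in Theorem~\ref{thm:file} is $o_\P(n^{-1/2})$. Under (a), use Theorem~\ref{thm:file}(ii), and then \eqref{eq:bern} with $\cF'=\{f_n\}$. Under (b), \eqref{eq:bern} with $\cF'=\cF$ gives $\|\tcf-\tor\|=o_\P(n^{-1/2})$, and Theorem~\ref{thm:file}(i) completes the proof. \qed

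\section{Proofs for Section~\ref{sec:minimax}}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{pf:minimax}

\paragraph{Upper bound.}
Independent draws $y_k^*\sim\operatorname{Bernoulli}(\widehat m_k)$ give bias at most $\eps_m/\delta$ and variance at most $C/n$. The root mean squared error of this method is at most $C(n^{-1/2}+\eps_m)$.

For Steps 1--3, condition \ref{N} holds with $\Lambda=1/\delta$, and no splitting is needed because the predictions are fixed. The difference
\begin{equation}\label{eq:aipwerr}
\tcf(f)-\tF(f)=\frac1n\sum_{k\in S}\omega_kg(\bx_k)(r_k/\widehat p_k-1)(y_k-\widehat m_k)
\end{equation}
has absolute mean at most $\delta^{-2}\eps_m\eps_p$ and variance at most $C/n$. Proposition~\ref{prop:complexity}(ii) gives $\Psi_n\le C\sqrt n\,\{1+\log^{1/2}(1+J/n)\}$. By Theorem~\ref{thm:file}(ii),
$$
\|\Delta(f)\|_{L_2}\le C\big\{n^{-1/2}+\eps_m\eps_p+\sqrt{\log(1+J/n)/n}\big\}.
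$$
The smaller of the two bounds is at most a constant times the stated rate.

\paragraph{Lower bound.}
It suffices to bound $\mathfrak R$ below by each of the three terms separately. Take $\omega_k=1$ and $\widehat m_k=\widehat p_k=1/2$ throughout.

For the first term, let $g=1$ and $m_k=p_k=1/2$. The missing values are independent of the observed data, so $\E\Delta^2\ge\E|S_m|/(4n^2)=1/(8n)$.

For the second, let $g=1$, draw independent uniform signs $\sigma_k$, and set
$$
p_k=\tfrac12+\eps_p\sigma_k,\qquad m_k=\tfrac12\pm\frac{\eps_m\sigma_k}{4p_k},
$$
with the same choice of $\pm$ for all $k$. These arrays belong to $\mathcal P(\eps_m,\eps_p)$. After averaging over the signs, the records are independent, with $\P(r_k=1)=1/2$ and $\P(r_k=1,y_k=1)=1/4$ for both choices. The observed data thus have the same law in the two cases. However,
$$
\E[(1-r_k)(y_k-\tfrac12)]=\mp\frac{\eps_m\eps_p}{1-4\eps_p^2}.
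$$
The two means of $\Delta$ differ by at least $2\eps_m\eps_p$. Hence some array gives $\|\Delta\|_{L_2}\ge\eps_m\eps_p$.

For the third, assume $\eps_m>0$. Let the covariates lie in $\{-1,1\}^J$, and let $g_j$ be the $j$th coordinate. Fix $R>\mathfrak R$. For each of the finitely many covariate matrices, choose a method whose worst root mean squared error is at most $R$. Together these define one method in the setting of Section~\ref{sec:limits}, with uniform covariates and $p=1/2$. Put
$$
\eps=\min\big\{\eps_m,\sqrt{\log(1+J/n)/(2n)}\big\}.
$$
Given the covariates, each of $\P_0,\dots,\P_J$ corresponds to an array in $\mathcal P(\eps_m,\eps_p)$. All the unconditional mean squared errors are therefore at most $R^2$. Corollary~\ref{cor:info}(i) gives $R\ge\eps/6$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{pf:bias}

\paragraph{Upper bound.}
Run Steps 1--3 with $\widehat p_k=p_k$ and $\widehat m_k=1/2$. Condition \ref{N} holds with $\Lambda=1/\delta$, and \eqref{eq:aipwerr} has mean zero. Theorem~\ref{thm:file}(ii) gives $|\E\Delta(f)|\le\E Z\le C\Psi_n/n$.

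\paragraph{Lower bound.}
The moves of record $k$ are $0$ and $\pm\mathbf g_k$, where $\mathbf g_k=\bff_k(1)$. Fix $s$ with $\beta_s>0$, and let $A$ be a set attaining $\beta_s$. Outside $A$, put $p_k=1$ and $m_k=1/2$. On $A$, put $p_k=1/2$ and $m_k=1/2+\sigma_k/4$, where $\sigma\in\{-1,1\}^A$. For any method, the vector of biases is
$$
\frac1n\sum_{k\in A}\omega_kb_k(\sigma)\mathbf g_k,\qquad b_k(\sigma)=\tfrac12\{\E_\sigma[y_k^*\mid r_k=0]-m_k\}.
$$
Given $r_k=0$, the law of the observed data does not depend on $\sigma_k$. Reversing $\sigma_k$ therefore changes $b_k(\sigma)$ by exactly $1/4$, and the average of $|b_k(\sigma)|$ over $\sigma$ is at least $1/8$. Some $\sigma$ thus has $\sum_{k\in A}\omega_k|b_k(\sigma)|\ge\delta s/8$. By the choice of $A$, the corresponding vector of biases has norm at least $\delta s\beta_s/(8n)$. Maximizing over $s$ proves the lower bound. The comparison with $D_n$ follows from Proposition~\ref{prop:complexity}(i).

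\paragraph{Proof of (i).}
Sufficiency follows from Proposition~\ref{prop:complexity}(ii). For necessity, let $s$ be the largest power of two not exceeding $\min(J,n)$. Choose $s$ of the analyses so that their values on $s$ records form a Hadamard matrix. For coefficients $a$ on these records,
$$
\Big\|\sum_ka_k\mathbf g_k\Big\|\ge|a|_2\ge s^{-1/2}\sum_k|a_k|.
$$
Hence $H_n\ge\sqrt s\ge\{\min(J,n)/2\}^{1/2}$, which is $o(\sqrt n)$ only if $J=o(n)$.

\paragraph{Proof of (ii).}
By hypothesis and Proposition~\ref{prop:complexity}(i), $\beta_s\le Cs^{\alpha-1}$ for all covariates. Comparison with an integral gives $\Psi_n\le Cn^\alpha$, which is the upper bound.

For the lower bound, choose covariates with $D_n\ge cn^\alpha$, where $c>0$ does not depend on $n$. For $0<\eta<1$, split $\Psi_n$ at $s=\eta n$ and use $\beta_s\le H_n/s$ for the larger indices. This gives
$$
cn^\alpha\le C\Psi_n\le Cn^\alpha\int_0^\eta u^{\alpha-1}\log^3(e/u)\,du+C\eta^{-1}\log^3(e/\eta)\,H_n .
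$$
Fix $\eta$ so small that the first term on the right is at most $cn^\alpha/2$. Then $H_n\ge c'n^\alpha$ for some $c'>0$. \qed

\section{Auxiliary lemmas}

A class $\mathcal H\subset\{0,1,*\}^A$ \emph{shatters} $B\subset A$ if every element of $\{0,1\}^B$ is the restriction of a member of $\mathcal H$. The first lemma is the disambiguation argument of \cite{AHHM}. We include the proof because we need the dependence on the ratio $a/d$.

\begin{lemma}[Disambiguation]\label{lem:disamb}
Let $|A|=a$, and let $\mathcal H\ne\varnothing$ shatter no set of size greater than $d$, where $0\le d\le a$. There is a family $\mathcal T$ of subsets of $A$ such that every $h\in\mathcal H$ has some $T\in\mathcal T$ with $h^{-1}(1)\subset T\subset A\setminus h^{-1}(0)$. It can be chosen with $|\mathcal T|=1$ if $d=0$, and with $\log|\mathcal T|\le\frac32d\log^2(ea/d)$ otherwise.
\end{lemma}

\begin{proof}
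For a subclass $\mathcal K$, let $\nu(\mathcal K)$ be the number of sets that it shatters. Thus $\nu(\mathcal K)\ge1$ exactly when $\mathcal K$ is nonempty. Let $\mathcal K_{k,i}=\{h\in\mathcal K:h(k)=i\}$. A set shattered by $\mathcal K_{k,0}$ or $\mathcal K_{k,1}$ omits $k$ and is shattered by $\mathcal K$. If both shatter it, then $\mathcal K$ also shatters its union with $\{k\}$. Hence $\nu(\mathcal K)\ge\nu(\mathcal K_{k,0})+\nu(\mathcal K_{k,1})$.

Given $h$, start with $\mathcal K=\mathcal H$ and visit the elements of $A$ in a fixed order. At $k$, predict the label $i$ that maximizes $\nu(\mathcal K_{k,i})$, choosing $0$ in a tie. If $h(k)=1-i$, record a mistake, assign the label $1-i$ and replace $\mathcal K$ by $\mathcal K_{k,1-i}$. Otherwise assign the label $i$ and keep $\mathcal K$. The set $T$ of elements labeled $1$ has the required property, and it is determined by the positions of the mistakes.

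Each mistake at least halves $\nu(\mathcal K)$, and $h$ remains in $\mathcal K$. There are therefore at most $\log_2\nu(\mathcal H)$ mistakes, and none if $d=0$. If $d\ge1$, then $\nu(\mathcal H)\le(ea/d)^d$, so there are at most $u=d\log_2(ea/d)$. Consequently,
$$
|\mathcal T|\le\sum_{j\le u}\binom aj\le(a/d)^u(1+d/a)^a\le(a/d)^ue^d .
$$
With $x=\log(ea/d)\ge1$, this gives $\log|\mathcal T|\le d\{x(x-1)/\log2+1\}\le\frac32dx^2$.
\end{proof}

The next lemma bounds an offset Rademacher average \citep{LRS} whose offset is linear instead of quadratic.

\begin{lemma}[Linear offset bound]\label{lem:offset}
Let $A\subset S$ have size $a$. For $k\in A$, let $\bv_k$ be a fixed move of record $k$ times a scalar in $[-1,1]$, and let $\sigma_k$ be independent uniform signs. Then, for $0<c\le1$,
$$
\Big\|\max_{\gamma\in\Gamma}\sum_{k\in A}(\sigma_k-c)\gamma(\bv_k)_+\Big\|_{L_2}\le12c^{-2}\psi_a .
$$
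\end{lemma}

\begin{proof}
Put $\tau=1+c/2$ and fix a level $u>0$. Associate with each $\gamma\in\Gamma$ the pattern that equals $1$ where $\gamma(\bv_k)>\tau u$, equals $0$ where $\gamma(\bv_k)\le u$, and equals $*$ elsewhere.

Suppose that these patterns shatter a nonempty set $B$. Given real numbers $x_k$, $k\in B$, choose $\gamma$ whose pattern on $B$ is $\mathbf 1_{\{x_k>0\}}$, and $\gamma'$ with the opposite pattern. Then
$$
\Big\|\sum_{k\in B}x_k\bv_k\Big\|\ge\frac12\sum_{k\in B}x_k(\gamma-\gamma')(\bv_k)\ge\frac{cu}4\sum_{k\in B}|x_k| .
$$
The scalar factors in the $\bv_k$, $k\in B$, are nonzero and at most one in absolute value, so the same inequality holds for the underlying moves. Thus $\beta_{|B|}\ge cu/4$. Since $\beta_s$ is nonincreasing,
$$
|B|\le d(u):=\#\{s\le a:\beta_s\ge cu/4\}.
$$
Let $\mathcal T_u$ be the family given by Lemma~\ref{lem:disamb} with $d=d(u)$.

Let $\gamma$ attain the maximum in the statement. This maximum is nonnegative and equals $\int_0^\infty W(u)\,du$, where
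$$
W(u)=\tau(1-c)\,\#\{k:\sigma_k=1,\ \gamma(\bv_k)>\tau u\}-(1+c)\,\#\{k:\sigma_k=-1,\ \gamma(\bv_k)>u\}.
$$
Some $T\in\mathcal T_u$ satisfies $\{k:\gamma(\bv_k)>\tau u\}\subset T\subset\{k:\gamma(\bv_k)>u\}$. As $\tau(1-c)\le1-c/2$,
$$
W(u)\le M(u):=\max_{T\in\mathcal T_u}\sum_{k\in T}(\sigma_k-c/2).
$$
If $d(u)=0$, the only member of $\mathcal T_u$ must serve the zero functional, so it is empty and $M(u)=0$. Otherwise, $\E\exp\{c(\sigma_k-c/2)\}\le1$, and a union bound gives $\P\{cM(u)>\log|\mathcal T_u|+x\}\le e^{-x}$. It follows that
$$
\|M(u)_+\|_{L_2}\le\frac{\log|\mathcal T_u|+\sqrt2}c\le\frac3c\,d(u)\log^2\frac{ea}{d(u)} .
$$
In both cases,
$$
\|W(u)_+\|_{L_2}\le\frac3c\sum_{s=1}^a\mathbf 1_{\{u\le4\beta_s/c\}}\log^2(ea/s).
$$
Integration over $u$ and Minkowski's inequality complete the proof.
\end{proof}

\begin{lemma}[Absorption of a centered sum]\label{lem:absorb}
Let $A\subset S$ have size $a$, and let $(\bu_k,\bv_k)$, $k\in A$, be independent pairs of random vectors. Suppose that each of $\bu_k$ and $\bv_k$ is a move of record $k$ times a scalar in $[-K,K]$. Suppose also that, for some $\kappa\ge1$,
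$$
\E|\gamma(\bu_k)|\le\kappa\,\E\gamma(\bv_k)_+,\qquad k\in A,\ \gamma\in\Gamma .
$$
Then, for an absolute constant $C$,
$$
\Big\|\max_{\gamma\in\Gamma}\sum_{k\in A}\{\gamma(\bu_k-\E\bu_k)-\gamma(\bv_k)_+\}\Big\|_{L_2}\le CK\kappa^2\psi_a .
$$
\end{lemma}

\begin{proof}
By scaling, take $K=1$. Let $c=1/(6\kappa)$. Put $\Phi_u(\gamma)=\sum_k\gamma(\bu_k)_+$, $\bar\Phi_u=\E\Phi_u$, and
$$
Z_u=\max_{\gamma\in\Gamma}\{|\Phi_u-\bar\Phi_u|-c(\Phi_u+\bar\Phi_u)\}\ge0 .
$$
Define $\Phi_v$, $\bar\Phi_v$ and $Z_v$ in the same way.

Let $(\bu_k')$ be an independent copy of $(\bu_k)$. For either choice of sign, Jensen's inequality gives
$$
\max_\gamma\{\pm(\Phi_u-\bar\Phi_u)-c(\Phi_u+\bar\Phi_u)\}
\le\E'\max_\gamma\sum_k\{(\pm1-c)\gamma(\bu_k)_++(\mp1-c)\gamma(\bu_k')_+\}.
$$
Exchanging $\bu_k$ and $\bu_k'$ at random replaces $\pm1$ by independent signs $\sigma_k$, without changing the law of the maximum on the right. The result is at most the sum of two maxima of the form in Lemma~\ref{lem:offset}. Applying that lemma conditionally, and adding the bounds for the two signs, gives $\|Z_u\|_{L_2}\le48c^{-2}\psi_a$. The same bound holds for $Z_v$.

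Since $\Phi_u+\bar\Phi_u\le|\Phi_u-\bar\Phi_u|+2\bar\Phi_u$ and $c\le1/3$, we have, for every $\gamma$,
$$
|\Phi_u-\bar\Phi_u|\le\frac{2c\bar\Phi_u+Z_u}{1-c}\le\frac{\bar\Phi_u}{2\kappa}+\frac32Z_u,
$$
and likewise for $v$. Using this at $\gamma$ and at $-\gamma$, we obtain
$$
\sum_k\gamma(\bu_k-\E\bu_k)\le\frac1{2\kappa}\sum_k\E|\gamma(\bu_k)|+3Z_u\le\frac12\bar\Phi_v(\gamma)+3Z_u .
$$
On the other hand, $\Phi_v(\gamma)\ge\frac12\bar\Phi_v(\gamma)-\frac32Z_v$. The maximum in the statement therefore lies between $0$ and $3Z_u+\frac32Z_v$.
\end{proof}

\end{document}
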